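\documentclass[a4paper,10pt]{article}
\usepackage{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amssymb, amsthm, amsmath}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}[definition]{Remark}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}

\newcommand{\F}{\mathbb{F}}

\title{A short proof of the partial spread bound for quasi--MDS codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Mart\'inez-Pe\~nas and Rodr\'iguez-Ballesteros bounded the length of an $\F_q$-linear QMDS code with block size $r$ and dimension $er+r_0$, where $e\geq1$ and $0<r_0<r$, by means of $e$ inequalities involving partial spreads. We give a shorter proof of their theorem, which reaches the same partial spreads by counting parity-check equations and sorting the words of minimum weight by their supports. We also show that the last of the $e$ inequalities implies all the others, which already follow from the bound of Ball, Lavrauw and Popatia. This makes the asymptotic and case-by-case comparisons in the original work unnecessary, and its explicit length bounds follow by inserting known results on partial spreads into one inequality.
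\end{abstract}

\section{Introduction}

The Singleton bound limits the minimum distance of a code in terms of its length and size, and codes that meet it tend to be short compared with their alphabet. This paper is about how short they must be when they are linear over a subfield of the alphabet.

Consider a $k$-dimensional $\F_q$-linear code whose words consist of $n$ blocks in $\F_q^r$, the weight of a word being its number of nonzero blocks. The code is called quasi-MDS (QMDS) \cite{MR24} if its minimum distance is $d=n-\lceil k/r\rceil+1$. Assume that $k>r$ and write $k=er+r_0$ with $0<r_0\leq r$, so that the QMDS condition reads $d=n-e$. Ball, Lavrauw and Popatia \cite[Th.~14]{BLP} proved that such a code satisfies
\begin{equation}\label{eq:BLP}
n-e+1\leq \frac{q^{r+r_0}-1}{q^{r_0}-1}.
\end{equation}
Let $\mu_q(v,h)$ be the largest number of $h$-dimensional subspaces of $\F_q^v$ that pairwise meet in zero. Mart\'inez-Pe\~nas and Rodr\'iguez-Ballesteros \cite[Th.~6]{MR26} refined (\ref{eq:BLP}), for $r_0<r$, to
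\begin{equation}\label{eq:main}
\binom{n-m}{e-m}\leq\mu_q(k-mr,r_0)\qquad\text{for } 0\leq m\leq e-1.
\end{equation}
This is the main theorem of \cite{MR26}, and the proof given there is the only one we know of. It works with the kernels of the blocks of a generator matrix. It estimates the dimension of an intersection of $m$ kernels, estimates again after intersecting with $e-m$ more, and then shows that the resulting subspaces meet trivially.

We use parity-check equations instead. The code is defined by $dr-r_0$ equations, a number that shortening does not increase, while $d$ blocks contain $dr$ unknowns. Hence every set of $d$ blocks carries an $r_0$-dimensional space of codewords. These spaces form a partial spread because a word has only one support. This proves (\ref{eq:main}) for all $m$, both for codes and for the families of subspaces in terms of which it is stated in \cite{MR26}. See Theorem~\ref{thm:main} in Section~4, whose proof needs only the definitions and elementary linear algebra. The original proof is itself short, and ours leads to the same partial spreads, so the saving at this step is modest (Remark~\ref{rem:compare}).

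More is saved in passing from (\ref{eq:main}) to a bound on $n$, where one has to decide which $m$ to use. In \cite{MR26}, the value $m=e-1$ is shown to be the best asymptotically in $r$ (Lemma~27 there) and, by a separate three-step computation, for the Drake--Freeman estimate of $\mu_q$ (Lemma~32 and Theorem~7 there). In Theorem~\ref{thm:best} we prove in a few lines that (\ref{eq:BLP}) implies (\ref{eq:main}) for every $m\leq e-2$. So $m=e-1$ is the best choice for all parameters and for every estimate of $\mu_q$ that is at least as good as the packing bound. We have not found this statement in the literature. Sections~2 and~3 collect definitions and known facts, and Section~5 deduces the length bounds of \cite[Ths.~7, 8 and~9]{MR26}.

The ingredients are not new. Counting the codewords on a given support is the classical way to find the weight distribution of an MDS code \cite[Ch.~11]{MS}. It is done for QMDS codes in \cite[Prop.~20]{MR24} and for dually QMDS codes in \cite[Th.~4]{MR24}. Shortening to dimension $k-mr$ is used in the proof of \cite[Th.~9]{BLP}, and the link between the case $e=1$ and partial spreads appears in \cite[Sec.~4.3]{BGMZ}.

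\section{Background and notation}

\subsection{Preliminaries}

We write $[n]=\{1,\ldots,n\}$. All vector spaces, dimensions and linear maps are over the finite field $\F_q$, and all linear equations are homogeneous.

\begin{definition}
The support of $\mathbf c=(\mathbf c_1,\ldots,\mathbf c_n)\in(\F_q^r)^n$ is the set $\{i\in[n]:\mathbf c_i\neq\mathbf 0\}$, and the (folded Hamming) weight of $\mathbf c$ is the size of its support. A code of type $[n,r,k,d]$ is a $k$-dimensional subspace of $(\F_q^r)^n$ in which the least weight of a nonzero word is $d$. It is QMDS if $d=n-\lceil k/r\rceil+1$.
\end{definition}

\subsection{Families of subspaces}

We need the next notion only to state the theorem in its original form.

\begin{definition}[{\cite[Def.~7]{MR26}}]
A family $(U_i)_{i=1}^n$ of subspaces of $\F_q^k$, with repetitions allowed, has type $[n,s,k,e]$ if $s$ is the least dimension of a member, and $e<n$ is the least integer such that no nonzero vector lies in $U_i$ for more than $e$ indices $i$.
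\end{definition}

\section{Partial spreads}

\begin{definition}
Let $1\leq h\leq v$. A partial $h$-spread in a $v$-dimensional space is a set of $h$-dimensional subspaces, no two of which share a nonzero vector. Its largest possible size is denoted by $\mu_q(v,h)$.
\end{definition}

The rest of this section plays no part in the proof of (\ref{eq:main}). The following standard bounds will serve to compare different values of $m$. For the construction, see \cite{Beu} and \cite[Lemma~3]{HKK}.

\begin{lemma}\label{lem:basic}
The packing bound $\mu_q(v,h)\leq\frac{q^v-1}{q^h-1}$ holds for $1\leq h\leq v$, with equality if $h=1$. If $v\geq2h$, then $\mu_q(v,h)\geq q^{v-h}$.
\end{lemma}

\begin{proof}
For the first statement, count nonzero vectors. For the second, let $A$ be an $h$-dimensional subspace of the field $K=\F_{q^{v-h}}$. The subspaces $\{(a,\lambda a):a\in A\}$, for $\lambda\in K$, form a partial $h$-spread in $A\times K$, since a nonzero vector $(a,\lambda a)$ determines $\lambda$.
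\end{proof}

The deeper results below are the ones imported in \cite[Ths.~3, 4 and~5]{MR26}. We use them only in Section~5.

\begin{proposition}\label{prop:known}
Let $v=ah+\rho$ with integers $a\geq2$ and $0<\rho<h$, and define $\sigma$ by
\[
\mu_q(v,h)=\frac{q^v-q^\rho}{q^h-1}-\sigma.
\]
\begin{enumerate}
\item (Drake--Freeman \cite[Cor.~8]{DF}) We have $\sigma\geq\lfloor\omega(h,\rho)\rfloor+1$, where
\[
2\omega(h,\rho)=\sqrt{1+4q^h(q^h-q^\rho)}-(2q^h-2q^\rho+1).
\]
\item (N\u{a}stase--Sissokho \cite[Th.~5]{NS}) If $h>\frac{q^\rho-1}{q-1}$, then $\sigma=q^\rho-1$.
\item (Honold--Kiermaier--Kurz \cite[Cor.~7]{HKK}) If $h=\frac{q^\rho-1}{q-1}+1-z+u$ with integers $u,z\geq0$, then $\sigma\geq q^\rho-1-z(q-1)$.
\end{enumerate}
\end{proposition}

\section{The reduction to partial spreads}

\subsection{A proof by counting parity-check equations}

Under the second hypothesis, and for $r_0<r$, the following result is exactly \cite[Th.~6]{MR26}. The first hypothesis covers QMDS codes directly. Neither requires faithfulness.

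\begin{theorem}\label{thm:main}
Let $k=er+r_0$ with $1\leq e<n$ and $0<r_0\leq r$, and put $d=n-e$. Suppose that there exists either
\begin{enumerate}
\item a $k$-dimensional subspace $\mathcal C\subseteq(\F_q^r)^n$ whose nonzero words have weight at least $d$, or
\item a family of subspaces $(U_i)_{i=1}^n$ of type $[n,k-r,k,e]$.
\end{enumerate}
Then, for every integer $m$ with $0\leq m\leq e-1$,
\[
\binom{n-m}{e-m}\leq\mu_q(k-mr,r_0).
\]
\end{theorem}

\begin{proof}
In case 1, the code is defined by $nr-k=dr-r_0$ equations. Set the last $m$ blocks to zero, and replace any equations that become redundant by new independent ones. These $dr-r_0$ equations in $(n-m)r$ unknowns define a subcode $\mathcal D$ of dimension $k-mr$.

For each $S\subseteq[n-m]$ of size $d$, the words of $\mathcal D$ vanishing outside $S$ are the solutions of $dr-r_0$ equations in $dr$ unknowns, so they include an $r_0$-dimensional subspace $\mathcal D_S$. A nonzero word of $\mathcal D_S$ has weight at least $d$, so its support is exactly $S$. Hence the $\mathcal D_S$ form a partial $r_0$-spread in $\mathcal D$ of size $\binom{n-m}{d}=\binom{n-m}{e-m}$.

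In case 2, take linear maps $f_i:\F_q^k\to\F_q^r$ with kernels $U_i$. The map $(f_1,\ldots,f_n)$ sends every nonzero vector to a word of weight at least $n-e>0$, so it is injective and case 1 applies to its image.
\end{proof}

\begin{remark}\label{rem:compare}
The preimage of $\mathcal D_S$ under $(f_1,\ldots,f_n)$ lies in $\bigcap_{i\notin S}U_i$, so the partial spread is the one constructed in \cite{MR26}. What changes is the verification. The two dimension estimates for iterated intersections give way to a count of equations that does not depend on $m$. No pair of members has to be compared, since each nonzero word shows by its support which member it belongs to. Finally, the theorem applies to a code as it stands, without the passage to a faithful family \cite[Cor.~11]{MR26} through which it is applied there.
\end{remark}

\subsection{First consequences and the choice of $m$}

Taking $m=e-1$ gives the following bound. Combined with the packing bound, it yields (\ref{eq:BLP}), as observed in \cite[Cor.~28]{MR26}.

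\begin{corollary}\label{cor:last}
A QMDS code of type $[n,r,er+r_0,d]$, with $e\geq1$ and $0<r_0\leq r$, satisfies
\begin{equation}\label{eq:last}
n-e+1\leq\mu_q(r+r_0,r_0).
\end{equation}
\end{corollary}

We now show that the other values of $m$ give no further information. The statement is purely numerical, and no code is assumed to exist.

\begin{theorem}\label{thm:best}
Let $k=er+r_0$ with $1\leq e<n$ and $0<r_0\leq r$. If (\ref{eq:BLP}) holds, then the inequality in (\ref{eq:main}) holds for every $m$ with $0\leq m\leq e-2$. In particular, the system (\ref{eq:main}) is equivalent to the single inequality (\ref{eq:last}).
\end{theorem}

\begin{proof}
Put $d=n-e$ and $t=e-m\geq2$. Inequality (\ref{eq:BLP}) says that $d\leq\frac{q^{r_0}}{q^{r_0}-1}(q^r-1)$, and we must show that
\[
P:=\binom{d+t}{t}=\prod_{j=1}^t\Big(1+\frac dj\Big)
\]
is at most $\mu_q(tr+r_0,r_0)$.

If $r_0\geq2$, then $d\leq\frac43(q^r-1)$. The average of $1,\frac12,\ldots,\frac1t$ is at most $\frac34$, so the AM--GM inequality and Lemma~\ref{lem:basic} give
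\[
P\leq\Big(1+\frac{3d}{4}\Big)^t\leq q^{tr}\leq\mu_q(tr+r_0,r_0).
\]
If $r_0=1$, then $d\leq2(q^r-1)$, so each factor with $j\geq2$ is at most $q^r$. Bounding the first factor by (\ref{eq:BLP}), we get
\[
P\leq\frac{q^{r+1}-1}{q-1}\,q^{(t-1)r}\leq\frac{q^{tr+1}-1}{q-1}=\mu_q(tr+1,1).
\]
The last assertion follows because (\ref{eq:last}) is the case $m=e-1$ of (\ref{eq:main}) and implies (\ref{eq:BLP}).
\end{proof}

Since Theorem~\ref{thm:best} concerns the true values of $\mu_q$, it also applies to estimates of them.

\begin{corollary}\label{cor:estimates}
Let $k=er+r_0$ with $0<r_0\leq r$, and let $0\leq m\leq e-2$. Let $B$ and $B'$ be real numbers such that $B\leq\frac{q^{r+r_0}-1}{q^{r_0}-1}$ and $B'\geq\mu_q(k-mr,r_0)$. Then every integer $n>e$ with $n-e+1\leq B$ also satisfies $\binom{n-m}{e-m}\leq B'$.
\end{corollary}

\begin{proof}
Such an $n$ satisfies (\ref{eq:BLP}), so Theorem~\ref{thm:best} applies.
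\end{proof}

\section{Explicit bounds on lengths of QMDS codes}

It remains to insert Proposition~\ref{prop:known} into (\ref{eq:last}). The three resulting bounds are those of \cite[Ths.~7, 8 and~9]{MR26}. The optimality of $m=e-1$ is proved there for the first, and asymptotically in $r$ for the other two.

\begin{theorem}\label{thm:explicit}
Let $\mathcal C$ be a QMDS code of type $[n,r,k,d]$, where $k=er+r_0$, $e\geq1$ and $0<r_0<r$. Suppose that the remainder $\rho$ of $r$ modulo $r_0$ is nonzero. Then
\[
n\leq e-1+q^r+\frac{q^r-q^\rho}{q^{r_0}-1}-\Delta
\]
for each of the following values of $\Delta$:
\begin{enumerate}
\item $\Delta=\lfloor\omega(r_0,\rho)\rfloor+1$;
\item $\Delta=q^\rho-1$, provided that $r_0>\frac{q^\rho-1}{q-1}$;
\item $\Delta=\min\{q^\rho-1,\,(q-1)(r_0-1)\}$.
\end{enumerate}
None of these bounds can be improved by using (\ref{eq:main}) with some $m\leq e-2$ together with any upper bound on $\mu_q(k-mr,r_0)$.
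\end{theorem}

\begin{proof}
Since $r>r_0$, Proposition~\ref{prop:known} applies with $v=r+r_0$ and $h=r_0$, and (\ref{eq:last}) becomes
\[
n-e+1\leq\frac{q^{r+r_0}-q^\rho}{q^{r_0}-1}-\sigma=q^r+\frac{q^r-q^\rho}{q^{r_0}-1}-\sigma.
\]
Each item of the proposition gives $\sigma\geq\Delta$ for the corresponding $\Delta$. In the third we take $z=\max\{0,\frac{q^\rho-1}{q-1}+1-r_0\}$, for which $u\geq0$.

The final claim follows from Corollary~\ref{cor:estimates} once we know that $\Delta\geq0$. This is clear in items 2 and 3. In item 1, put $x=q^{r_0}-q^\rho$. Then $(2x+1)^2=1+4x(x+1)\leq1+4q^{r_0}x$, so $\omega(r_0,\rho)\geq0$.
\end{proof}

\end{document}
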